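\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Wel}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\title{Does a Safe Fairness Edit Need a Vertical Market?\\
Sharp Welfare Bounds for Post-Hoc Edits in Two-Sided Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A post-hoc fairness edit changes the scores that a matching mechanism
receives, and one changed decision can displace many applicants. Singh and
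Prasad bound the change in mean welfare when all opportunities rank
applicants identically, both before and after the edit. We remove that
hypothesis from their model and determine the worst-case cost of an
arbitrary edit that moves scores by at most $\delta$. If the score
distribution has bounded variation, the cost is $O(\sqrt\delta)$, however
many opportunities there are and however much they disagree. If appeal has
only a bounded conditional density on a bounded range, the cost is
$O(1/\log(1/\delta))$. Both rates are attained, and a bound on the marginal
density of appeal gives no rate at all. The guarantees have a deterministic
form and a form for independent applicants, whose sampling error is
$O(n^{-1/2})$ in every dimension. For the linear erasure projector on a
smooth population, the cost is linear in the edit strength. Under the
original hypotheses, we bound the cost by the mean appeal shift, with the
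optimal constant and no remainder.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Admissions systems and similar platforms score applicants with a learned
model and pass the scores to deferred acceptance~\cite{gs}. When a protected
attribute has too much influence, the cheapest response is to edit the
representations, for example with a linear erasure map~\cite{leace}. The
effect on the allocation is hard to predict. An applicant who narrowly loses
one seat takes another from someone else, and the chain can run through the
whole market.

Singh and Prasad~\cite{sp} control this effect in \emph{vertical} markets,
where every opportunity ranks applicants by one scalar, called appeal.
Suppose that the market is vertical before and after the edit, and that
appeal moves by at most $\delta$ for all but a fraction $\varepsilon$ of the
$n$ applicants. Their main theorem states that
\begin{equation}\label{eq:sp}
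|\Wel(\mu)-\Wel(\mu')|\le
4M\Lambda\bar f\,\delta+2M\Lambda\varepsilon+M\Lambda/n .
\end{equation}
Here $\Wel$ is mean welfare, and $M$, $\Lambda$, and $\bar f$ bound the slope
of utility, the spacing of qualities, and the density of appeal. None of the
realistic markets in their experiments is vertical. They leave open both
idiosyncratic preferences and edits of higher rank.

\paragraph{Research question}
\emph{When opportunities disagree about applicants, does a small edit still
have a small welfare cost, and at what rate?}

\paragraph{Contributions}
\begin{itemize}\itemsep2pt
\item We prove a deterministic welfare bound for arbitrary edits that does
not require opportunities to agree (Theorem~\ref{thm:main}). Its first part
implies~\eqref{eq:sp} with half the leading constant and without the last
term. Its second part does not depend on the amount of disagreement and has
rate $\sqrt\delta$ or $1/\log(1/\delta)$, according to the regularity of the
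scores.
\item For independent applicants, we obtain the same rates with a
dimension-free sampling error (Theorem~\ref{thm:prob}).
\item For the projector of~\cite{sp} and arbitrary bilinear scores, we obtain
a linear rate, also when the projector is fitted to the applicants being
matched (Theorem~\ref{thm:proj}).
\item We construct markets that attain the square-root and logarithmic
rates. We also show that the hypotheses of~\eqref{eq:sp} other than
verticality give no bound that vanishes with the edit
(Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method}
states the guarantees, whose proofs are in the supplementary material at the
end. Section~\ref{sec:extremal} proves the lower bounds, and
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss scope and open
questions.

\section{Related work}
\label{sec:related}

Table~\ref{tab:related} compares the results with~\cite{sp}, the closest
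earlier work. We know of no previous rate for the effect of a score
perturbation on stable-matching welfare that allows unrestricted disagreement
among opportunities and is uniform in their number.

\begin{table}[ht]
\caption{Cost of an edit of size $\delta$, omitting outlier and finite-market
terms. The parameter $h$ bounds the distance between an applicant's scores
and appeal. In every row, applicants rank opportunities by quality.}
\label{tab:related}
\centering\small
\begin{tabular}{llll}
\toprule
Result & Opportunities' rankings & Regularity & Worst-case cost\\
\midrule
Singh and Prasad~\cite{sp} & identical & marginal density & $O(\delta)$\\
\midrule
This work & scores within $h$ of appeal & marginal density, bounded variation
 & $\Theta(\min\{\delta+h,\sqrt\delta\})$\\
This work & arbitrary & bounded variation & $\Theta(\sqrt\delta)$\\
This work & arbitrary & conditional density & $\Theta(1/\log(1/\delta))$\\
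This work & arbitrary & marginal density & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Nearly vertical markets:}
Holzman and Samet~\cite{hs} bound rank gaps in stable matchings by the
disagreement among rankings. Theorem~\ref{thm:main}(a) is an averaged bound
of that kind. Its vertical case is close to the rearrangement argument that
Coppersmith, Fleischer, and Rudra use for sorting by scores~\cite{cfr}.
Bounds of this type do not vanish with the edit when disagreement is fixed.

\textbf{Robust stable matchings:}
Ronen, Ravi, and Kraus~\cite{rrk} compute how far linear scoring weights can
move before a given matching becomes unstable. Gangam et al.~\cite{gmrv}
study matchings that are stable under two preference profiles. We let the
matching change and bound how far it moves.

\textbf{Large markets:}
Azevedo and Leshno~\cite{al} describe stable matchings by cutoffs and prove
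continuity, for a fixed set of colleges, at economies with a unique stable
matching. Sandholtz and Tai~\cite{st} characterize continuity in the masses
of agent types by uniqueness. Schwartz and Song~\cite{ss} prove concentration
through bounded differences when college priorities are strongly correlated.
We use both cutoffs and bounded differences.

\textbf{Sources of the techniques:}
Lemma~\ref{lem:ties} is a perturbed form of the principle that
order-preserving, mass-conserving maps contract $L^1$~\cite{ct}. Averaging
such a contraction over translations to obtain a square-root rate follows
Kuznetsov's method for conservation laws~\cite{kuz}. The passage from a
sample to a population is Tukey's theorem on statistically equivalent
blocks~\cite{tukey}.

\section{Methodology}
\label{sec:method}

\subsection{Problem formulation}

\subsubsection{Markets and edits}

We use the model of~\cite{sp}. There are $n\ge2$ applicants and $n$
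opportunities, with qualities $q_1\ge\dots\ge q_n$ and range
$\Delta_q=q_1-q_n$. All applicants prefer opportunities of lower index.
Opportunity $b$ ranks applicants by a score $s(a,b)$, with ties broken by
index. In any stable matching, opportunity $1$ has its favorite applicant,
opportunity $2$ has its favorite among the rest, and so on. This defines the
unique stable matching $\mu$. A school with several seats is a run of
consecutive opportunities with the same scores.

An edit replaces $s$ by any other score $s'$, and hence $\mu$ by $\mu'$.
Applicant $a$ has merit $\theta^*_a$, which may be related to the scores in
any way, and
\[
\Wel(\mu)=\frac1n\sum_aV(\theta^*_a,q_{\mu(a)}).
\]
Write $S(a)=(s(a,b))_{b\le n}$ and $S'(a)=(s'(a,b))_{b\le n}$.

\begin{definition}[Size and closeness]
An edit has \emph{size} $(\delta,\varepsilon)$ if
$\|S(a)-S'(a)\|_\infty>\delta$ for at most a fraction $\varepsilon$ of the
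applicants. A market is \emph{$(w,\varepsilon_0)$-close} to a law $\rho$ on
$\R^n$ if a uniformly random applicant $a$ can be coupled with $S\sim\rho$
so that $\Prob(\|S(a)-S\|_\infty>w)\le\varepsilon_0$.
\end{definition}

A market that is vertical before and after the edit can be written as
$s(a,b)=\theta_a$ and $s'(a,b)=\theta_a-\zeta_a$, where $\theta_a$ is appeal
and $\zeta_a$ is its shift. The pair $(\delta,\varepsilon)$ then has the
same meaning as in~\eqref{eq:sp}.

\subsubsection{Regularity assumptions}
\label{sec:assumptions}

The first two assumptions are those of~\cite{sp}, with verticality omitted.
The first is in force throughout.

\begin{assumption}[Lipschitz utility]\label{as:lip}
$V$ is $M$-Lipschitz in its second argument.
\end{assumption}

\begin{assumption}[Marginal density and quality spread]\label{as:marg}
Applicants have appeals $\theta_a$, and each closed interval of length $u>0$
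contains at most $\bar fun+1$ of them. Also $q_b-q_{b+1}\le\Lambda/n$ for all
$b<n$.
\end{assumption}

The next two are alternative conditions on the law $\rho$ of an unedited
score vector $S$. Nothing is assumed about the law of the edited scores. We
write $\TV(X,Y)=\sup_A|\Prob(X\in A)-\Prob(Y\in A)|$, and
$\nu(g)=\TV(S,S+g)$ for fixed $g\in\R^n$.

\begin{assumption}[Bounded variation]\label{as:bv}
There is a random vector $G\in\R^n$, each of whose coordinates has a density
bounded by $1$, such that $\E\,\nu(\sigma G)\le I\sigma$ for all $\sigma>0$.
\end{assumption}

\begin{assumption}[Conditional density]\label{as:cd}
$S_b=\theta+e_b$ for all $b$. Conditional on $e=(e_b)_b$, the appeal $\theta$
lies in an interval of length $R$ and has a density bounded by $f$.
\end{assumption}

Assumption~\ref{as:bv} covers two standard models, with $I$ independent of
$n$.
\begin{itemize}\itemsep2pt
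\item \emph{Appeal plus arbitrary tastes.} Let $S_b=\theta+e_b$, where $e$
has any law. Suppose that the conditional density of $\theta$ given $e$ has
expected total variation $v$. Then $\nu(c\one)\le|c|v/2$. Taking $G=U\one$
with $U$ uniform on $[-\frac12,\frac12]$ gives $I=v/8$. For unimodal
conditional densities bounded by $f$, we may take $I=f/4$.
\item \emph{Bilinear scores.} Let $S_b=\ip{x}{y_b}$ for arbitrary unit
vectors $y_b\in\R^d$, where $x$ has a density $p$ with integrable gradient.
Take $G_b=\ip{Z}{y_b}/\sqrt{2\pi}$ with $Z$ standard Gaussian. Since
$\TV(x,x+z)\le\frac12\int|\ip{\nabla p}{z}|$, we may take
$I=\frac1{2\pi}\int|\nabla p|$. Two opportunities may rank applicants in
opposite orders.
\end{itemize}
For $\delta>0$, define
\begin{equation}\label{eq:phi}
\Phi(\delta)=
\begin{cases}
9\sqrt{I\delta}&\text{under Assumption~\ref{as:bv}},\\[4pt]
\dfrac{2+2\log(5fR)}{\log\bigl(R/(2\delta)\bigr)}
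&\text{under Assumption~\ref{as:cd}},
\end{cases}
\end{equation}
where the second expression is read as $\infty$ when $\delta\ge R/2$.

\subsection{Theoretical analysis}

\subsubsection{Cutoffs and near ties}

We treat finite markets and populations together. Fix positive masses
$m_1,\dots,m_n$ with sum $1$.

\begin{definition}[Stable rank]
A random variable $\tau\in\{1,\dots,n\}$ is \emph{stable} for a random vector
$S\in\R^n$ if $\Prob(\tau=b)=m_b$ for all $b$, and there are real cutoffs
$p_1,\dots,p_{n-1}$ such that, almost surely, for every $b<n$,
\[
\tau=b\ \Rightarrow\ S_b\ge p_b,\qquad
\tau>b\ \Rightarrow\ S_b\le p_b .
\]
\end{definition}

In a finite market with a uniformly random applicant $a$, the rank $\mu(a)$
is stable for $S(a)$ with $m_b=1/n$. In a population, a stable rank is
obtained by letting each opportunity in turn take its favorite remaining
mass $m_b$, with ties broken by a lottery.

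For two ranks with the same masses and $t<n$, put
\[
d_t(\tau,\tau')=\Prob(\tau\le t<\tau')
=\tfrac12\,\Prob\bigl(\one\{\tau\le t\}\ne\one\{\tau'\le t\}\bigr).
\]
This quantity is symmetric and satisfies the triangle inequality. Moreover,
\begin{equation}\label{eq:layer}
\E|q_\tau-q_{\tau'}|=2\sum_{t<n}(q_t-q_{t+1})\,d_t(\tau,\tau')
\le2\Delta_q\max_{t<n}d_t(\tau,\tau').
\end{equation}

In the next two statements, $\tau$ and $\tau'$ are stable for $S$ and $S'$,
with the same masses and with cutoffs $p$ and $p'$. The outlier event is
$O=\{\|S-S'\|_\infty>\delta\}$.

\begin{lemma}[Only near ties create displacement]\label{lem:ties}
For every $t<n$,
\[
d_t(\tau,\tau')\le\Prob(O)+\sum_{b\le t}m_b\,\one\{|p_b-p'_b|\le\delta\}.
\]
If $\delta=0$ and the coordinates of $S$ have no atoms, the sum may be
omitted.
\end{lemma}

An opportunity whose cutoff moves by more than $\delta$ can pass a
displacement on, but outside $O$ it cannot add to the total. The difficulty
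is that a small edit may leave every cutoff nearly tied with its old value.
The following proposition overcomes this.

\begin{proposition}[Population bound]\label{prop:pop}
If the law of $S$ satisfies Assumption~\ref{as:bv} or~\ref{as:cd}, then for
all masses, all $\delta>0$, and all $t<n$,
\[
2d_t(\tau,\tau')\le\Phi(\delta)+2\Prob(O).
\]
\end{proposition}

Under Assumption~\ref{as:bv}, the proof translates the unedited population
by $\sigma G$. This alters a mass of order $I\sigma$ and leaves near ties of
mass at most $2\delta/\sigma$ on average. Under Assumption~\ref{as:cd}, the
proof uses the logarithm of the cutoff movement as a potential.

\subsubsection{A welfare guarantee without verticality}

\begin{theorem}[Deterministic guarantee]\label{thm:main}
Consider any finite market and any edit.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:marg}, let $\ell_a$ be the length of the
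smallest interval containing $\theta_a$ and all scores $s(a,b)$ and
$s'(a,b)$. Then
\[
|\Wel(\mu)-\Wel(\mu')|\le\frac{2M\Lambda}{n}\sum_a\min\{1,\bar f\ell_a\}.
\]
\item[(b)] Suppose that the edit has size $(\delta,\varepsilon)$ and that the
unedited market is $(w,\varepsilon_0)$-close, with $w>0$, to a law satisfying
Assumption~\ref{as:bv} or~\ref{as:cd}. Then
\[
|\Wel(\mu)-\Wel(\mu')|\le
M\Delta_q\bigl(2\Phi(\delta+w)+2\varepsilon+4\varepsilon_0\bigr).
\]
\end{itemize}
\end{theorem}

In a vertical market $\ell_a=|\zeta_a|$, so part~(a) gives
\[
|\Wel(\mu)-\Wel(\mu')|\le
2M\Lambda\min\Bigl\{\frac{\bar f}{n}\sum_a|\zeta_a|,\
\bar f\delta+\varepsilon\Bigr\}.
\]
This strengthens~\eqref{eq:sp} under the same hypotheses, and it vanishes
when the edit does. If instead $|s(a,b)-\theta_a|\le h$ for all $a$ and $b$,
part~(a) gives $4M\Lambda\bar f(\delta+h)+2M\Lambda\varepsilon$. Part~(b) has
no dependence on $h$. Both parts allow the edit to be chosen after seeing
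the market. Both also bound the mean absolute change in individual utility,
so they do not rely on gains cancelling losses.

\subsubsection{A probabilistic refinement}

A sample in high dimension may be close to its population only for a large
$w$. Independence removes this term.

\begin{theorem}[Dimension-free guarantee]\label{thm:prob}
Let the triples $(\theta^*_a,S(a),S'(a))$ be independent copies of
$(\theta^*,S,S')$. Suppose that the law of $S$ satisfies
Assumption~\ref{as:bv} or~\ref{as:cd}, and that
$\Prob(\|S-S'\|_\infty>\delta)\le\varepsilon$ for some $\delta>0$. Then for
every $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
|\Wel(\mu)-\Wel(\mu')|\le
M\Delta_q\Bigl(\Phi(\delta)+2\varepsilon+\sqrt{8\log(2/\eta)/n}\Bigr).
\]
The same bound without its last term holds for
$|\E[\Wel(\mu)-\Wel(\mu')]|$.
\end{theorem}

The probabilistic bound of~\cite{sp} needs verticality, exchangeable quality
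gaps, and the realized rank displacements. Theorem~\ref{thm:prob} needs none
of these.

\subsubsection{The linear projector}

The projector of~\cite{sp} is $T=W^{-1}(\mathrm{Id}-\gamma\hat u\hat u^\top)W$,
with $W$ a symmetric whitening matrix and $\hat u$ a unit vector. With
$\alpha=W\hat u$ and $\beta=W^{-1}\hat u$, it reads
\begin{equation}\label{eq:T}
Tx=x-\gamma\ip{\alpha}{x}\beta,\qquad\ip{\alpha}{\beta}=1 .
\end{equation}

\begin{theorem}[Linear rate for the projector]\label{thm:proj}
Let $(\theta^*_a,x_a)$ be independent copies of $(\theta^*,x)$, where $x$ has
a density $p$ on $\R^d$. Fix any nonzero $y_1,\dots,y_n\in\R^d$. Let
$s(a,b)=\ip{x_a}{y_b}$ and $s'(a,b)=\ip{Tx_a}{y_b}$, with $T$ as
in~\eqref{eq:T} and $0\le\gamma<1$. Put $\nu_T=\TV(x,Tx)$.
\begin{itemize}
\item[(a)] For fixed $T$, with probability at least $1-\eta$,
\[
|\Wel(\mu)-\Wel(\mu')|\le
M\Delta_q\Bigl(5\nu_T+\sqrt{8\log(2/\eta)/n}\Bigr).
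\]
\item[(b)] If $T$ is any measurable function of the sample, the same holds
with the square root replaced by $C\sqrt{(d\log n+\log(2/\eta))/n}$, where
$C$ is an absolute constant.
\item[(c)] If $p$ is continuously differentiable, then
\[
\nu_T\le\frac12\log\frac1{1-\gamma}\,
\int\bigl|p(x)+\ip{\alpha}{x}\ip{\beta}{\nabla p(x)}\bigr|\,dx .
\]
If $x\sim N(0,\Sigma)$ and $\beta=\Sigma\alpha$, then $\nu_T\le\gamma$.
\end{itemize}
\end{theorem}

For a centered Gaussian population whitened by its own covariance, the cost
is therefore at most $5M\Delta_q\gamma$ plus sampling error. This holds for
every choice of the vectors $y_b$.

\subsection{Consequences for screening}

The screen of~\cite{sp} attaches a theorem to its verdict only when
opportunities agree on every pair of applicants. Theorem~\ref{thm:main}(a)
supplies a bound when they do not, and it can be computed from the scores.
When disagreement is large, Theorems~\ref{thm:prob} and~\ref{thm:proj} apply
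under a model for the population. A platform can also enforce
Assumption~\ref{as:bv}. Suppose that each applicant's deployed scores include
one independent lottery number, uniform on an interval of length $u$ and
shared by all opportunities. The first model of
Section~\ref{sec:assumptions} then gives $I=1/(4u)$ for any encoder.

\section{Evaluation on extremal markets}
\label{sec:extremal}

\subsection{Setup}

We test the bounds on explicit markets. Throughout, $q_b=1-b/n$ and
$V(\theta^*,q)=\theta^*q$ with $|\theta^*|\le1$, so $M=\Lambda=1$ and
$\Delta_q<1$. Every edit is an appeal shift, $s'(a,b)=s(a,b)-\zeta_a$.

\begin{theorem}[Sharpness]\label{thm:sharp}
There are absolute constants $c,\delta_0>0$ such that the following hold for
$0<\delta\le\delta_0$.
\begin{itemize}
\item[(a)] The constant $2$ in Theorem~\ref{thm:main}(a) cannot be lowered,
even for vertical markets.
\item[(b)] For each $h\in[0,1]$, there are a population $S_b=\theta+e_b$ and
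an edit with $|\zeta|\le\delta$ whose welfare change is at least
$c\min\{\delta+h,\sqrt\delta\}$. Here $|e_b|\le h$, and $\theta$ is uniform on
a unit interval and independent of $e$, so $I=1/4$. For $h=1$, the scores can
be bilinear in dimension two, up to a constant for each opportunity.
\item[(c)] There is a population satisfying Assumption~\ref{as:cd} with $f=4$
and $R=1$ in which adding a constant of at most $\delta$ to the appeal of one
group changes welfare by at least $c/\log(1/\delta)$.
\item[(d)] For each even $n$, there are a market satisfying
Assumption~\ref{as:marg} with $\bar f=1$ and an edit of size $(1/n,0)$ whose
welfare change is $1/4$.
\end{itemize}
The bounds in (b) and (c) hold for independent applicants with probability
tending to one along a sequence $n\to\infty$. They also hold in deterministic
markets that are $(w,0)$-close to the population, with $w$ arbitrarily small,
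and with $\bar f=1$ in (b).
\end{theorem}

Each population below has finitely many schools, with capacities
proportional to $n$, and is divided into finitely many \emph{cells} of equal
mass. Call a sample \emph{balanced} if all cells contain equally many
applicants. We prove each bound for every balanced sample. When the number of
cells divides $n$, an independent sample can be balanced by replacing $o(n)$
applicants, with probability tending to one. By Lemma~\ref{lem:replace} of
the supplement, this alters the welfare change by $o(1)$. Spacing many
applicants evenly within each cell gives the deterministic markets.

\subsection{Vertical markets}

Let appeal be uniform on a unit interval, cut into $K=\lceil1/\delta\rceil$
equal blocks. The cells are the half-blocks. In a block with midpoint $z$,
set $\theta'=z-\lambda(\theta-z)$ with $\lambda\in(0,1]$, and let
$\theta^*=\operatorname{sign}(\theta-z)$. Then $|\zeta|\le\delta$. The two
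halves of each block exchange their seats, so
$\Wel(\mu)-\Wel(\mu')=1/(2K)$.

For the appeals $(a-\frac12)/n$, we have $\bar f=1$, and the mean of
$|\zeta_a|$ is $(1+\lambda)/(4K)$. Letting $\lambda\to0$ proves~(a). Since
$1/(2K)\ge\delta/4$, this also proves~(b) when $h<72\delta$.

\subsection{The square-root rate}

Now let $h\ge72\delta$. We arrange applicants in columns and use the edit to
move demand slowly from each column to its left neighbor.

\textbf{Population:}
Put $N=\lceil2/\delta\rceil$. Let $K$ be the largest multiple of $4$ not
exceeding $\min\{2hN,\sqrt N\}$. For small $\delta_0$, we have $K\ge288$. All
scores will be divided by $2N$ at the end. An applicant has a uniform column
$J\in\{1,\dots,K\}$ and an independent appeal $\theta$, uniform on $(-2N,0)$.
Cell $(J,i)$ consists of column $J$ and appeals in $(-i,-i+1)$.

\textbf{Schools:}
Schools are ordered in rounds $r=1,\dots,N$. Round $r$ has one school $(r,j)$
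for each $j\in\{0,\dots,K\}$ with $j\equiv r\pmod2$. This school
\emph{serves} those of the columns $j,j+1$ that exist, and it has one cell of
capacity for each. It gives the score $\theta-\chi(k)$ to an applicant whose
column is at distance $k$ from $\{j,j+1\}$, where $\chi(k)=k$. We use only
that $\chi(0)=0$ and $\chi(k)\ge k$. A final school, with score $\theta$,
takes everyone left.

Each column is served exactly once per round. Before the edit, school $(r,j)$
takes cell $r$ of each column it serves. Indeed, by induction, those cells
score above $-r$ and all other remaining cells score below $-r$.

\textbf{A biased schedule:}
Put $a_j=j(K-j)/(8N)$, so $0\le a_j\le1/32$ and $a_0=a_K=0$. Let $F_j(0)=0$.
For every $r\ge1$, including $r>N$, let $F_j(r)=\lfloor a_jr\rfloor$ if
$r\equiv j\pmod2$, and $F_j(r)=F_j(r-1)$ otherwise. The increments of $F_j$
are $0$ or $1$, and $0\le a_jr-F_j(r)<2$.

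Schedule $(r,j)$ to take the next two cells of column $j$ if
$F_j(r)>F_j(r-1)$, and otherwise the next cell of each column it serves.
After $r$ rounds, column $J$ has given up
$n_J(r)=r+F_J(r)-F_{J-1}(r)$ cells. Hence
\[
|n_J(r)-c_Jr|<2,\qquad
c_J=1+a_J-a_{J-1}=1+\frac{K+1-2J}{8N}\in\Bigl[\frac78,\frac98\Bigr].
\]
If cell $(J,i)$ is scheduled for round $r$, then $n_J(r-1)<i\le n_J(r)$, and
so
\begin{equation}\label{eq:sched}
|i-c_Jr|<3 .
\end{equation}
The edit sets the appeal of this cell to $-c_Jr$. By~\eqref{eq:sched}, it
moves appeal by less than $4$.

\textbf{The edited market follows the schedule:}
Suppose that it does so before school $(r,j)$, where $r\le N$. A cell
scheduled for this school, in column $J$, scores $-c_Jr$. Consider any other
remaining cell, in column $J'$, and note that
$|c_J-c_{J'}|r\le|J-J'|/4$. If $J'$ is served by the school and the cell is
not scheduled for it, then its round is at least $r+1$, and it scores at most
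$-c_Jr+\frac14-\frac78$. If $J'$ is at distance $k\ge1$, then its round is at
least $r$, and it scores at most $-c_Jr+\frac{k+1}4-k$. Both values are below
$-c_Jr$, which completes the induction.

\textbf{Welfare:}
Give merit $1$ to the cells with $J\le K/4$ and $N/2<i\le N$, and merit $0$
to the others. These cells have mass at least $1/16$, and they satisfy
$c_J-1\ge K/(16N)$. Such a cell moves from round $i$ to a round $r$ with
\[
i-r-1\ \ge\ i\,\frac{c_J-1}{c_J}-4\ \ge\ \frac K{36}-4\ \ge\ \frac K{72},
\]
by~\eqref{eq:sched}. Each round holds a fraction $1/(2N)$ of the seats.
Therefore
\[
\Wel(\mu')-\Wel(\mu)\ge\frac{K}{2304\,N}\ge c\min\{\delta+h,\sqrt\delta\}.
\]
Negating the merits turns this gain into a loss. After division by $2N$, we
have $|\zeta|\le2/N\le\delta$ and $|e_b|\le K/(2N)\le h$. Equally spaced
appeals, assigned to the columns cyclically, give a balanced market with
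$\bar f=1$.

For $h=1$, take $\chi(k)=k(k+1)$ instead. The rescaled penalty is at most
$K^2/(2N)\le1$, and the unscaled score is
\[
\theta-(J-j)(J-j-1)=\ip{(\theta-J^2+J,\,J)}{(1,\,2j)}-j(j+1).
\]
This proves~(b).

\subsection{The logarithmic rate}

Gaps in the appeal distribution allow small displacements to merge, like
carries in a binary counter.

\textbf{Population:}
Let $L\ge1$ be the least integer with $2^{-L-1}\le\delta$. There are $2L+2$
equally likely columns $(\pm,j)$, for $0\le j\le L$. In column $(\pm,j)$,
appeal is uniform on the union of the \emph{blocks}
\[
\bigl(-2^j(4i-3),\,-2^j(4i-4)\bigr),\qquad i=1,\dots,2^{L-j}.
\]
Each block has length $2^j$ and a gap of length $3\cdot2^j$ below it. The
cells are the unit intervals within blocks, and capacities are counted in
cells. For $j<L$, the \emph{parent} of block $i$ of $(\pm,j)$ is block
$\lceil i/2\rceil$ of $(\pm,j+1)$. The edit adds $2$ to appeal in column
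$(-,0)$.

Each school adds to appeal an offset that depends on the column. Outside two
designated columns, the offsets are so negative that those applicants are not
chosen. After division by $2^{L+2}$, Assumption~\ref{as:cd} holds with $f=4$
and $R=1$, and the edit is at most $\delta$.

\textbf{Schools:}
Call a block \emph{split} if it has been wholly taken in one of the two
markets and is untouched in the other. For $i=1,\dots,2^L$, append schools as
follows.
\begin{enumerate}\itemsep2pt
\item Append a school of capacity $1$ with offset $0$ on $(+,0)$ and offset
$-1$ on $(-,0)$. It takes block $i$ of $(+,0)$ in the unedited market and
block $i$ of $(-,0)$ in the edited market. Both blocks become split.
\item While a block at some level $j<L$ is split, \emph{clear} it. To do so,
append a school of capacity $2^j$ whose offsets place the parent inside the
gap just below that block. In the market where the block remains, the school
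takes it. In the other market, the school takes the highest remaining half of
the parent.
\end{enumerate}
These descriptions hold by induction. Whenever a school is appended, all
earlier blocks in its two columns have been cleared, and so are gone from
both markets. Parents in $+$ columns are consumed in this way only in the
unedited market, and parents in $-$ columns only in the edited market. A
parent therefore becomes split exactly when its second child is cleared.

At the end, only one block remains in each market. A final school takes
column $(-,L)$ in the unedited market and column $(+,L)$ in the edited one.

\textbf{Welfare:}
Give merit $1$ to column $(+,L)$ and merit $0$ to the others. Every member of
that column is worse off after the edit. Its upper half, of mass $1/(4L+4)$,
is taken during step $i=2^{L-1}$ of the unedited market. The later steps hold
$(2L+1)2^{L-1}$ of the $(2L+2)2^L$ cells of capacity, which is more than a
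quarter. Hence $\Wel(\mu)-\Wel(\mu')\ge1/(16(L+1))$, proving~(c).

\subsection{Marginal density alone}

Let $\theta_a=-a/n$. Opportunity $b\le n/2$ scores by appeal and adds $1$ for
applicants $2b-1$ and $2b$. The other opportunities score by appeal alone.
The edit exchanges the two appeals in each pair. Odd applicants hold the
better half of the seats before the edit and the worse half after it. Giving
merit $1$ to them and merit $0$ to the others yields
$\Wel(\mu)-\Wel(\mu')=1/4$. This proves~(d) and completes the proof of
Theorem~\ref{thm:sharp}.\qed

\section{Discussion}
\label{sec:discussion}

\subsection{Interpretation of the rates}

Consider regular markets whose scores lie within $h$ of appeal.
Theorems~\ref{thm:main} and~\ref{thm:sharp} show that the worst-case cost has
order $\min\{\delta+h,\sqrt\delta\}$ once $w\le\delta$ and there are no
outliers. Disagreement raises the cost only until $h$ reaches $\sqrt\delta$.
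Beyond that point, the rate is set by the regularity of the population. The
smoothness of the edit also matters. The edit that attains the square-root
rate varies rapidly with appeal, whereas the projector has a linear rate on
smooth populations.

\subsection{Scope and limitations}

We retain the common ranking of opportunities by applicants, which is part of
the model of~\cite{sp}. Theorem~\ref{thm:prob} requires an edit fixed before
the applicants are drawn. Edits fitted to the same applicants are covered by
Theorems~\ref{thm:main} and~\ref{thm:proj}(b). Theorem~\ref{thm:proj}
excludes full erasure, to which the first two theorems still apply. Only the
constant in Theorem~\ref{thm:main}(a) is shown to be optimal, and the other
bounds are numerically informative only for small edits. We report no
experiments and do not claim that the datasets of~\cite{sp} satisfy
Assumption~\ref{as:bv} or~\ref{as:cd} with small constants.

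\section{Conclusion and future work}
\label{sec:conclusion}

A welfare guarantee for a post-hoc edit does not require opportunities to
agree about applicants. Without agreement, the sharp rate is $\sqrt\delta$
under bounded variation and $1/\log(1/\delta)$ under a bounded conditional
density. Two questions remain. One is to find conditions that give a rate
when applicants also disagree, in which case the stable matching need not be
unique. The other is the best dependence on $h$ for bilinear scores in a
fixed dimension.

\appendix
\section{Supplementary material: proofs}

\subsection{Proof of Lemma~\ref{lem:ties}}

Put $c_b=m_b-\Prob(\max\{\tau,\tau'\}=b)$. Then
$\sum_{b\le t}c_b=d_t(\tau,\tau')$. The event $\{\max\{\tau,\tau'\}=b\}$
contains both $\{\tau=b\ge\tau'\}$ and $\{\tau'=b\ge\tau\}$, so
\[
c_b\le\min\bigl\{\Prob(\tau=b<\tau'),\ \Prob(\tau'=b<\tau)\bigr\}\le m_b .
\]
On $\{\tau=b<\tau'\}$ we have $S_b-S'_b\ge p_b-p'_b$, and on
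$\{\tau'=b<\tau\}$ we have $S'_b-S_b\ge p'_b-p_b$. If $|p_b-p'_b|>\delta$,
one of these events lies in $O$, and therefore
\begin{equation}\label{eq:cb}
c_b\le\Prob\bigl(O\cap\{\min\{\tau,\tau'\}=b\}\bigr).
\end{equation}
The events in~\eqref{eq:cb} are disjoint for different $b$, so summing proves
the first claim. If $\delta=0$ and $p_b=p'_b$, then $S_b=p_b$ on
$\{\tau=b<\tau'\}\setminus O$. This event is null when $S_b$ has no atoms,
and then~\eqref{eq:cb} holds for every $b\le t$.\qed

\subsection{Proof of Proposition~\ref{prop:pop} under Assumption~\ref{as:bv}}

\begin{lemma}[Crossing a convex set]\label{lem:convex}
Let $T$ be a translation, or a map~\eqref{eq:T} with $0\le\gamma<1$. For
every random vector $X$ and every closed convex set $Q$,
\[
\Prob\bigl(\one_Q(X)\ne\one_Q(TX)\bigr)\le2\,\TV(X,TX).
\]
\end{lemma}

\begin{proof}
Each orbit $(T^ix)_{i\in\mathbb Z}$ moves monotonically along a line. In the
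second case this follows from
$T^ix=x-(1-(1-\gamma)^i)\ip{\alpha}{x}\beta$. The indices $i$ with
$T^ix\in Q$ therefore form an interval.

Let $Q^-=\bigcup_{i\ge0}T^{-i}Q$. Then $Tx\in Q^-$ implies $x\in Q^-$. If
$x\in Q$ and $Tx\notin Q$, then $x\in Q^-$ and $Tx\notin Q^-$. Hence
\[
\Prob(X\in Q,\ TX\notin Q)\le\Prob(X\in Q^-)-\Prob(TX\in Q^-)\le\TV(X,TX).
\]
Likewise, with $Q^+=\bigcup_{i\ge0}T^iQ$, the probability that $X\notin Q$
and $TX\in Q$ is at most $\Prob(TX\in Q^+)-\Prob(X\in Q^+)$.
\end{proof}

The coordinates of $S$ have no atoms. Indeed, an atom of $S_b$ of mass
$\kappa$ would give $\nu(g)\ge\kappa$ whenever $g_b$ is outside a countable
set, and hence $I\sigma\ge\kappa$ for all $\sigma>0$. It follows that
$\tau=F(S)$ almost surely, where $F(x)$ is the first $b<n$ with $x_b>p_b$, or
$n$ if there is none. The set $Q=\{F>t\}$ is closed and convex.

Fix $g\in\R^n$. By maximal coupling, an extension of the probability space
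carries a vector $\tilde S$ with the law of $S$ and
$\Prob(\tilde S+g\ne S)=\nu(g)$. The rank $\tilde\tau=F(\tilde S)$ is stable
for $\tilde S+g$, with cutoffs $p_b+g_b$. Lemma~\ref{lem:ties} gives
\[
d_t(\tilde\tau,\tau')\le\Prob(O)+\nu(g)
+\sum_{b\le t}m_b\one\{|p_b+g_b-p'_b|\le\delta\}.
\]
Lemma~\ref{lem:convex} gives
\[
2d_t(\tau,\tilde\tau)=\Prob\bigl(\one_Q(S)\ne\one_Q(\tilde S)\bigr)
\le\nu(g)+\Prob\bigl(\one_Q(\tilde S+g)\ne\one_Q(\tilde S)\bigr)\le3\nu(g).
\]
By the triangle inequality, for every $g$,
\[
d_t(\tau,\tau')\le\Prob(O)+\tfrac52\nu(g)
+\sum_{b\le t}m_b\one\{|p_b+g_b-p'_b|\le\delta\}.
\]
The cutoffs $p$ and $p'$ do not depend on $g$. Averaging over $g=\sigma G$
yields
\[
d_t(\tau,\tau')\le\Prob(O)+\tfrac52I\sigma+2\delta/\sigma .
\]
The infimum over $\sigma>0$ is $\Prob(O)+2\sqrt{5I\delta}$, and
$4\sqrt5<9$.\qed

\subsection{Proof of Proposition~\ref{prop:pop} under Assumption~\ref{as:cd}}

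We may assume $\delta<R/2$. Work with the joint law of
$(\theta,e,S',\tau,\tau')$, and discard the null set on which a cutoff
inequality fails. For $b\le t$, put
\[
u_b=p'_b-p_b,\qquad v_b=\min\{R,\max\{2\delta,u_b\}\},
\]
and put $v_b=R$ for $b>t$. Let $L=\log(R/(2\delta))$ and
$\psi_b=\log(v_b/(2\delta))\in[0,L]$. For $\kappa\ge1$, define
\[
E_\kappa=\{\tau\le t,\ v_{\tau'}>\kappa v_\tau\}\setminus O .
\]

\emph{Step 1: mass balance.}
The ranks have the same law, so
$\E[\psi_\tau;\tau\le t]=\E[\psi_{\tau'};\tau'\le t]$. Consequently,
\[
\E[\psi_{\tau'}-\psi_\tau;\ \tau\le t]
=L\,d_t(\tau,\tau')-\E[\psi_{\tau'};\ \tau'\le t<\tau].
\]
On $\{\tau'\le t<\tau\}\setminus O$, we have
$u_{\tau'}\le S'_{\tau'}-S_{\tau'}\le\delta$, and so $\psi_{\tau'}=0$. The two
expectations are over disjoint events, so $O$ contributes at most
$L\,\Prob(O)$ to their sum. Hence
\begin{equation}\label{eq:balance}
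L\,d_t(\tau,\tau')\le L\,\Prob(O)
+\int_1^\infty\Prob(E_\kappa)\,\frac{d\kappa}{\kappa}.
\end{equation}

\emph{Step 2: separation.}
Take outcomes $\omega_1,\omega_2\in E_\kappa$ with the same value of $e$. Put
$z=\theta(\omega_1)-\theta(\omega_2)$, $b=\tau(\omega_2)$, and
$c=\tau'(\omega_1)$. We claim that
\begin{equation}\label{eq:sep}
z>\tfrac32v_b\quad\Longrightarrow\quad
z\ge\tfrac12v_c>\tfrac\kappa2v_{\tau(\omega_1)} .
\end{equation}
The last inequality holds because $\omega_1\in E_\kappa$. Suppose, for a
contradiction, that $\frac32v_b<z<\frac12v_c$.

Since $\omega_2\in E_\kappa$, we have $b\le t$ and $v_b<R$. Thus $u_b\le v_b$
and $z>u_b+\delta$. It follows that
\[
S'_b(\omega_1)\ge S_b(\omega_2)+z-\delta>p_b+u_b=p'_b,
\]
so $c\le b\le t$. Since $\omega_1\in E_\kappa$, we have $v_c>2\delta$. Thus
$u_c\ge v_c$ and $z<u_c-\delta$. It follows that
\[
S_c(\omega_2)\ge S'_c(\omega_1)-\delta-z>p'_c-u_c=p_c,
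\]
so $b\le c$. Then $b=c$, which contradicts $\frac32v_b<\frac12v_c$.

\emph{Step 3: covering.}
Fix $e$ and a small $\xi>0$. Cover the appeals that occur in $E_\kappa$ from
left to right. At step $i$, choose an outcome whose appeal $\theta_i$ is
uncovered and within $\xi$ of the infimum of the uncovered appeals. Let $r_i$
be its value of $v_\tau$, and cover $[\theta_i-\xi,\theta_i+\frac32r_i]$.
Since $r_i\ge2\delta$, there are at most $1+R/(3\delta)$ steps.

We have $r_1<R/\kappa$, and~\eqref{eq:sep} gives
$r_i<2(\theta_i-\theta_{i-1})/\kappa$ for $i\ge2$. Thus
$\sum_ir_i\le3R/\kappa$. For small $\xi$, the cover has length at most
$5R/\kappa$. Therefore $\Prob(E_\kappa\mid e)\le5fR/\kappa$.

Since $fR\ge1$, the integral in~\eqref{eq:balance} is at most
\[
\int_1^\infty\min\Bigl\{1,\frac{5fR}{\kappa}\Bigr\}\frac{d\kappa}{\kappa}
=1+\log(5fR).
\]
Multiplying~\eqref{eq:balance} by $2/L$ completes the proof.\qed

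\subsection{Proof of Theorem~\ref{thm:main}}

(a) By Assumption~\ref{as:marg}, consecutive sorted appeals
$\theta_{(1)}>\dots>\theta_{(n)}$ differ by at least $1/(\bar fn)$. Fix $t<n$
and $x\in(\theta_{(t+1)},\theta_{(t)})$. Let $A_t=\{a:\mu(a)\le t\}$ and
$A'_t=\{a:\mu'(a)\le t\}$. Let $J_a$ be the closed interval that defines
$\ell_a$. Partition the applicants into sets $H$, $Z$, and $B$, according to
whether $J_a$ lies above $x$, contains $x$, or lies below $x$. Since
$\theta_a\in J_a$, we have $|H|\le t\le|H|+|Z|$.

In either market, nobody in $B$ is chosen while a member of $H$ remains. Each
of $A_t$ and $A'_t$ therefore contains $H$ or avoids $B$. There are three
cases.
\begin{itemize}\itemsep0pt
\item If both contain $H$, then $|A_t\setminus A'_t|\le t-|H|\le|Z|$.
\item If both avoid $B$, then $|A_t\setminus A'_t|\le|H|+|Z|-t\le|Z|$.
\item If one avoids $B$ and the other contains $H$, then the first minus the
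second lies in $Z$. The two set differences have equal size, so again
$|A_t\setminus A'_t|\le|Z|$.
\end{itemize}
Averaging over $x$ and summing over $t$ gives
\[
\sum_{t<n}|A_t\setminus A'_t|
\le\sum_a\sum_{t<n}
\frac{|J_a\cap(\theta_{(t+1)},\theta_{(t)})|}{\theta_{(t)}-\theta_{(t+1)}}
\le n\sum_a\min\{1,\bar f\ell_a\}.
\]
Now use the equality in~\eqref{eq:layer} with
$d_t=|A_t\setminus A'_t|/n$ and $q_t-q_{t+1}\le\Lambda/n$, followed by
Assumption~\ref{as:lip}.

(b) Couple a uniformly random applicant $a$ with $S$ as in the definition of
closeness. Under either assumption the coordinates of $S$ have no atoms, so
$S$ has a stable rank $\tau$ with masses $1/n$. Apply
Proposition~\ref{prop:pop} to the pairs $(S,S(a))$ and $(S,S'(a))$:
\[
2d_t(\tau,\mu(a))\le\Phi(w)+2\varepsilon_0,\qquad
2d_t(\tau,\mu'(a))\le\Phi(\delta+w)+2\varepsilon+2\varepsilon_0 .
\]
The function $\Phi$ is increasing. The triangle inequality,
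\eqref{eq:layer}, and Assumption~\ref{as:lip} finish the proof.\qed

\subsection{Proof of Theorem~\ref{thm:prob}}

The first lemma quantifies the familiar fact that an entrant makes everyone
on the same side weakly worse off~\cite{rs}.

\begin{lemma}[Replacing one applicant]\label{lem:replace}
Changing the merit and both score vectors of one applicant changes
$\Wel(\mu)-\Wel(\mu')$ by at most $4M\Delta_q/n$.
\end{lemma}

\begin{proof}
Let $\mu^-$ be the unedited matching without applicant $a$ and opportunity
$n$. At each stage, the applicants remaining under $\mu^-$ also remain under
$\mu$. This follows by induction, because a favorite in the larger set that
belongs to the smaller set is also the favorite there. Thus
$\mu(c)\ge\mu^-(c)$ for all $c\ne a$, and
\[
\sum_{c\ne a}|q_{\mu^-(c)}-q_{\mu(c)}|
=\sum_{c\ne a}(q_{\mu^-(c)}-q_{\mu(c)})=q_{\mu(a)}-q_n .
\]
Hence $n\Wel(\mu)$ differs from
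$V(\theta^*_a,q_1)+\sum_{c\ne a}V(\theta^*_c,q_{\mu^-(c)})$ by at most
$M(q_1-q_{\mu(a)})+M(q_{\mu(a)}-q_n)=M\Delta_q$. The same holds after the
edit, and $V(\theta^*_a,q_1)$ cancels on subtraction. So
$n(\Wel(\mu)-\Wel(\mu'))$ is within $2M\Delta_q$ of a number that does not
depend on the data of $a$.
\end{proof}

To compute the expectation, give each applicant an independent uniform
lottery number, and break ties by lottery. Relabeling applicants in lottery
order shows that this does not change the law of $\Wel(\mu)-\Wel(\mu')$. A
\emph{type} $\omega$ consists of merit, both score vectors, and the lottery
number. For masses $m$, let $\tau_m(\omega)$ and $\tau'_m(\omega)$ be the
stable ranks obtained by sequential choice in the population, before and
after the edit. The next lemma is Tukey's theorem~\cite{tukey} in our
notation. We recall its short proof.

\begin{lemma}[Statistically equivalent blocks]\label{lem:tukey}
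There is a random positive mass vector $m$, independent of $\omega$ and with
a law that depends only on $n$, such that $(\omega_a,\mu(a))$ has the law of
$(\omega,\tau_m(\omega))$ for each $a$. Likewise, $(\omega_a,\mu'(a))$ has
the law of $(\omega,\tau'_m(\omega))$.
\end{lemma}

\begin{proof}
Run opportunities $1,\dots,n-1$ on the applicants other than $a$. Let $Q_0$
be the type space. Let $Q_b$ consist of the types in $Q_{b-1}$ that $b$ ranks
below its choice, and put $Q_n=\emptyset$. Until $a$ is chosen, the full
market makes the same choices. So $\mu(a)=b$ exactly when
$\omega_a\in Q_{b-1}\setminus Q_b$, up to null events. Let $m_b$ be the
population mass of this set. Then $m$ is independent of $\omega_a$, and
$\mu(a)=\tau_m(\omega_a)$ almost surely.

Given the first $b-1$ choices, the other $n-b$ applicants are independent
draws from the population conditioned on $Q_{b-1}$. The lottery makes the
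order of $b$ atomless. For $b<n$, the ratio $m_b/\Prob(Q_{b-1})$ is therefore
conditionally distributed as the minimum of $n-b$ independent uniform
variables. The law of $m$ thus depends only on $n$. The same argument applies
after the edit.
\end{proof}

Subtract $V(\theta^*,q_n)$ from $V(\theta^*,\cdot)$. This makes utility
bounded and does not affect the welfare change. Lemma~\ref{lem:tukey}
and~\eqref{eq:layer} give
\begin{equation}\label{eq:mean}
\bigl|\E[\Wel(\mu)-\Wel(\mu')]\bigr|
=\bigl|\E[V(\theta^*,q_{\tau_m})-V(\theta^*,q_{\tau'_m})]\bigr|
\le2M\Delta_q\sup_{m,t}d_t(\tau_m,\tau'_m).
\end{equation}
Proposition~\ref{prop:pop} holds for all masses, so the right side is at most
$M\Delta_q(\Phi(\delta)+2\varepsilon)$.

McDiarmid's inequality~\cite{mcd} states that if a function $Y$ of $n$
independent variables changes by at most $c$ when one variable changes, then
$\Prob(|Y-\E Y|>z)\le2\exp(-2z^2/(nc^2))$. With $c=4M\Delta_q/n$ from
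Lemma~\ref{lem:replace}, it gives the stated deviation term.\qed

\subsection{Proof of Theorem~\ref{thm:proj}}

(a) Fix masses $m$ and $t<n$. Both $x$ and $Tx$ have densities, so the stable
ranks can be written as $\tau=F(x)$ and $\tau'=F'(Tx)$, where $Q=\{F'>t\}$ is
an intersection of closed half-spaces. By maximal coupling, choose $\tilde x$
with the law of $x$ and $\Prob(T\tilde x\ne x)=\nu_T$. The rank
$\tilde\tau=F'(T\tilde x)$ is stable for the scores of $T\tilde x$.

Lemma~\ref{lem:ties} with $\delta=0$ gives $d_t(\tau,\tilde\tau)\le\nu_T$.
Lemma~\ref{lem:convex} gives
\[
2d_t(\tilde\tau,\tau')\le\nu_T+\Prob\bigl(\one_Q(x)\ne\one_Q(Tx)\bigr)
\le3\nu_T .
\]
Thus $2d_t(\tau,\tau')\le5\nu_T$. Inequality~\eqref{eq:mean} and McDiarmid's
inequality complete the proof.

(b) We use the symmetrization of Vapnik and Chervonenkis~\cite{vc}. Let
$Y(X,T)$ be the welfare change on the sample $X$, and let $\bar Y(T)$ be its
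mean for fixed $T$. Let $X^*$ be an independent copy of $X$. For the fitted
map $\hat T=\hat T(X)$,
\[
|Y(X,\hat T)|\le|\bar Y(\hat T)|+|Y(X^*,\hat T)-\bar Y(\hat T)|
+\sup_T|Y(X,T)-Y(X^*,T)| .
\]
By the proof of~(a), the first term is at most $5M\Delta_q\nu_{\hat T}$.
Conditional on $X$, the second is at most $M\Delta_q\sqrt{8\log(4/\eta)/n}$
with probability at least $1-\eta/2$.

For the third, exchange $X_a$ and $X^*_a$ according to independent fair
signs. This preserves the joint law. Condition on the $2n$ applicants. For
fixed $T$, the difference $Y(X,T)-Y(X^*,T)$ is an odd function of the signs,
so it has mean zero. One sign changes it by at most $8M\Delta_q/n$.

This function depends on $T$ only through the signs of $\ip{T(x-x')}{y_b}$,
over opportunities $b$ and pairs $x,x'$ among the $2n$ applicants. These are
at most $2n^3$ polynomials of degree at most two in
$(\gamma\alpha,\beta)\in\R^{2d}$. By the theorem of Warren and of Pollack and
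Roy~\cite{warren,pr}, $N$ such polynomials in $k$ variables have at most
$(C_0N)^k$ sign vectors in $\{-,0,+\}^N$, for an absolute constant $C_0$.
McDiarmid's inequality and a union bound over $(2C_0n^3)^{2d}$ functions bound
the third term as claimed, with probability at least $1-\eta/2$.

(c) Put $U_sx=x+(e^s-1)\ip{\alpha}{x}\beta$, which has determinant $e^s$, and
put $p_s(x)=e^sp(U_sx)$. For $s=\log\frac1{1-\gamma}$, we have $U_s=T^{-1}$,
so $p_s$ is the density of $Tx$. Differentiation gives
\[
\partial_sp_s(x)=e^sD(U_sx),\qquad
D(x)=p(x)+\ip{\alpha}{x}\ip{\beta}{\nabla p(x)} .
\]
Hence $2\nu_T=\|p_s-p\|_1\le s\|D\|_1$.

In the Gaussian case, $p$ decreases in $|\ip{\alpha}{x}|$ along each line
parallel to $\beta$. So $p(T^{-1}x)\le p(x)$, which means that
$p\ge(1-\gamma)p_s$. This gives $\nu_T\le\gamma$.\qed

\end{document}
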